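\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\rlin}{r^{\mathsf{lin}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{On the exact local convergence factor of waveform relaxation\\
for stiff families of nonlinear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear waveform relaxation in which every iteration solves a linear
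system of differential equations with a constant, iteration-dependent matrix.
Botchev's convergence theorem for this method needs a global Lipschitz constant.
For discretized partial differential equations this constant is often infinite
or grows as the grid is refined. Assuming instead smoothness near the solution
and a uniform resolvent bound, we determine exactly the local convergence factor
that holds uniformly over a family of systems, on a finite time interval of any
length. This gives a necessary and sufficient condition for uniform local
geometric convergence. We evaluate the factor for finite difference
discretizations of quasilinear parabolic Dirichlet problems with smooth solutions
on a cube of dimension at most three. For the Burgers and Bratu equations it is
zero. For nonlinear heat conduction with the conductivity frozen at the final
time, it is less than one if and only if the conductivity at each point stays
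below twice its final value. Finally, we give a sequence of splittings whose
factor is less than one on every time interval. It is optimal among splittings
whose principal part is a variable multiple of the discrete diffusion operator.
\end{abstract}

\section{Introduction}

Space discretization of parabolic equations leads to large stiff systems of
ordinary differential equations (ODEs). Waveform relaxation~\cite{LRS} integrates
such a system by improving an approximate trajectory on a whole time interval,
which makes it a natural tool for time-parallel computing~\cite{GWZ}. In the
variant considered here, the right hand side is split at iteration $k$ into a
linear part $-A_ky$ and a remainder $f_k(y)$, and the remainder is evaluated at
the previous iterate. As $A_k$ does not depend on time, each iteration can be
carried out by the exponential block Krylov method~\cite{Botchev13,KBG}.

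Botchev~\cite{Botchev} analyzes this iteration under the assumptions
\begin{equation}
\label{old}
\|f_k(u)-f_k(w)\|\le L\|u-w\|\quad(u,w\in\Rr^N),\qquad
\|\exp(-tA_k)\|\le Ce^{-\omega t}\quad(t\ge0),
\end{equation}
with $\omega\ge0$. He proves contraction on $[0,T]$ if
$CL\int_0^Te^{-\omega t}\dd t<1$, an error reduction by $(CLT)^k/k!$ for every
$T$, and convergence with inexact linear solves if $T$ and the inner tolerance
are small enough \cite[Propositions~1, 2 and~5]{Botchev}. In none of his three
test problems (Burgers, Bratu and nonlinear heat conduction) is $f_k$ globally
Lipschitz. Moreover, on a grid of width $h$ even the local Lipschitz constant is
in general of order $h^{-1}$ in the first problem and $h^{-2}$ in the third. The
factorial bound then says nothing until $k$ is of the same order. The experiments
in~\cite{Botchev} show practically grid-independent convergence in the first two
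problems and a deterioration in the third.

Other error bounds for waveform relaxation on finite intervals also rest on a
Lipschitz constant of the coupling term, see, e.g., \cite{ZV} and the recent
paper~\cite{WBS}. Related time-parallel iterations for nonlinear ODEs are studied
under incremental stability assumptions in~\cite{Lu}. The exact result closest to
ours is due to Miekkala and Nevanlinna~\cite{MN}. For a linear autonomous system
and a fixed splitting, they express the convergence factor on the half-line
through the Laplace symbol of the iteration. Lubich and Ostermann~\cite{LO} use
such symbols to obtain grid-independent rates for linear multigrid waveform
relaxation. On a finite interval the factor of a single ODE system is zero.
Nonzero factors on finite intervals are known for differential-algebraic
systems~\cite{Miekkala,AG}.

Our aim is to replace the sufficient condition of~\cite{Botchev} by a condition
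that is necessary and sufficient for local geometric convergence, uniformly in
the stiffness. We assume smoothness near the solution and a resolvent bound of
parabolic type. The remainder $f_k$ may be as stiff as $A_k$, and $A_k$ may depend
on $k$ and on the current iterate. Theorem~\ref{T:main} identifies the exact
uniform factor $\rho$ as the growth rate of products of Laplace symbols, frozen
in time and taken at high frequency. For quasilinear parabolic equations with
smooth solutions, Theorem~\ref{T:pde} reduces $\rho$ to a scalar expression. This
separates the three equations of~\cite{Botchev} in the way observed there. It
also shows that varying the splitting attains the Chebyshev factor
$(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi$ is the largest ratio by which the
conductivity at one point changes in time (Theorem~\ref{T:cheb}). By contrast,
forming linear combinations of the iterates of a fixed splitting is known to
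bring little gain~\cite{Nevanlinna,Lubich}.

Section~\ref{s:setting} introduces the assumptions, and the main theorem is proved
in Section~\ref{s:conv}. Section~\ref{s:global} contains a more elementary global
result, which weakens~\eqref{old} and removes both smallness restrictions
of~\cite{Botchev} on the inexact iteration. Parabolic problems are treated in
Section~\ref{s:pde}, and Section~\ref{s:concl} gives conclusions.

\section{The convergence factor of nonlinear waveform relaxation}

\subsection{Setting, assumptions and notation}
\label{s:setting}

Consider a family of initial-value problems
\begin{equation}
\label{ivp}
y'(t)=\Phi(y(t))+g(t),\qquad y(0)=v\in\Rr^N,\qquad t\in[0,T],
\end{equation}
with continuous $g$. The family is labeled by a parameter $h$ from an arbitrary
set. All objects except $T$ may depend on $h$, and we do not display this
dependence. With $f_k(w)=\Phi(w)+A_kw$, the iteration reads
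\begin{equation}
\label{wr}
y_{k+1}'(t)=-A_ky_{k+1}(t)+f_k(y_k(t))+g(t),\qquad y_{k+1}(0)=v,
\end{equation}
where $y_0\in H^1(0,T;\Rr^N)$ and $y_0(0)=v$. The matrix
$A_k=\cA_k[y_k]\in\Rr^{N\times N}$ is computed from the current waveform by a
rule $\cA_k$. We write
\[
\eps_k=y_k-y,\qquad \Ah_k=\cA_k[y],\qquad J(t)=\Phi'(y(t)),\qquad
B_k(t)=\Ah_k+J(t).
\]

Let $\|\cdot\|$ be an inner product norm on $\Rr^N$, extended to $\Cc^N$, or the
induced matrix norm. Stiffness is measured by a nonsingular real matrix $\Lambda$,
typically a discrete elliptic operator. We set
\[
\|w\|_\Lambda=\|\Lambda w\|,\qquad
\tn{p}_\gamma=\Bigl(\int_0^Te^{-2\gamma t}\|p(t)\|^2\dd t\Bigr)^{1/2}.
\]
Errors are measured in the space $X=\{e\in H^1(0,T;\Rr^N):e(0)=0\}$ with the norm
$\|e\|_X=\tn{\Lambda e'}_0$. Note that
$\max_t\|e(t)\|_\Lambda\le\sqrt T\,\|e\|_X$. In place of~\eqref{old} we assume
the following, with one constant $M\ge1$ for all $h$ and $k$.

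\begin{itemize}
\item[(H1)] The solution exists on $[0,T]$ and $\|y'(t)\|_\Lambda\le M$. On the
balls $\|w-y(t)\|_\Lambda<1/M$, $t\in[0,T]$, the map $\Phi$ is $C^3$ and
\[
\|\Phi^{(j)}(w)(u_1,\dots,u_j)\|\le M\|u_1\|_\Lambda\cdots\|u_j\|_\Lambda,
\qquad j=1,2,3.
\]
\item[(H2)] $\|\Ah_k\Lambda^{-1}\|\le M$. For $\Re z\ge M$ the matrix $z+\Ah_k$ is
invertible and $\|\Lambda(z+\Ah_k)^{-1}\|\le M$.
\item[(H3)] $\|(\cA_k[y+e]-\Ah_k)\Lambda^{-1}\|\le M\|e\|_X$ whenever
$\|e\|_X\le1/M$.
\end{itemize}

The symbol of iteration $k$, frozen at time $t$, is the matrix
\[
S_k(t,z)=\Lambda(z+\Ah_k)^{-1}B_k(t)\Lambda^{-1}.
\]
We define
\begin{equation}
\label{rho}
\sigma_n=\lim_{\gamma\to\infty}\ \sup_{h,\,k,\,t,\ \Re z\ge\gamma}
\|S_{k+n-1}(t,z)\cdots S_k(t,z)\|,\qquad
\rho=\lim_{n\to\infty}\sigma_n^{1/n}.
\end{equation}
The second limit exists because $\sigma_1\le2M^2$ and
$\sigma_{n+m}\le\sigma_n\sigma_m$. The letter $c$ denotes positive constants
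independent of $h,k,t,z,\gamma$ and $n$. Constants $c_n$ may also depend on $n$.

Let $G_kp$ be the solution of $e'+\Ah_ke=p$, $e(0)=0$, and let $R_k=\Lambda G_k$.
By (H2) we have $\|z(z+\Ah_k)^{-1}\|\le1+M^2$ for $\Re z\ge M$. Extending $p$ by
zero and applying Plancherel's theorem on the line $\Re z=\gamma\ge M$, we get
\begin{equation}
\label{maxreg}
\tn{R_kp}_\gamma\le M\tn{p}_\gamma,\qquad
\tn{G_kp}_\gamma\le\frac c\gamma\tn{p}_\gamma,\qquad
\tn{R_kp}_0\le Me^{MT}\tn{p}_0 .
\end{equation}
If $p\in X$, then $(G_kp)'=G_kp'$, and therefore
\begin{equation}
\label{GX}
\|G_kp\|_X\le c\,\tn{p'}_0 .
\end{equation}
Since $\|B_k\Lambda^{-1}\|\le2M$ and $\|B_k'\Lambda^{-1}\|\le M^2$, the operators
$\cM_k=G_kB_k$ are uniformly bounded on $X$.

\subsection{Uniform local convergence}
\label{s:conv}

Throughout this section (H1)--(H3) are assumed. We first check that $\cM_k$ is
the linearization of step~\eqref{wr}, with a remainder that is uniform in $h$.

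\begin{proposition}
\label{P:lin}
There is $\delta_0>0$, independent of $h$ and $k$, such that
$\|\eps_k\|_X\le\delta_0$ implies
\begin{equation}
\label{lin}
\|\eps_{k+1}-\cM_k\eps_k\|_X\le c\,\|\eps_k\|_X^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q=\Phi(y_k)-\Phi(y)-J\eps_k$. Subtracting~\eqref{ivp} from~\eqref{wr} gives
\[
\eps_{k+1}=\cM_k\eps_k+G_k\bigl[(A_k-\Ah_k)(\eps_k-\eps_{k+1})+Q\bigr].
\]
We have $Q(0)=0$ and
\[
Q'=\bigl[\Phi'(y_k)-\Phi'(y)\bigr]\eps_k'
+\bigl[\Phi'(y_k)-\Phi'(y)-\Phi''(y)\eps_k\bigr]y' .
\]
For small $\delta_0$, (H1) yields
$\|Q'\|\le M\|\eps_k\|_\Lambda\|\eps_k'\|_\Lambda+M^2\|\eps_k\|_\Lambda^2$, so
that $\tn{Q'}_0\le c\|\eps_k\|_X^2$. By \eqref{GX} and (H3),
\[
\|\eps_{k+1}-\cM_k\eps_k\|_X\le
c\,\|\eps_k\|_X\bigl(\|\eps_k\|_X+\|\eps_{k+1}\|_X\bigr).
\]
If $c\delta_0\le1/2$, this gives first $\|\eps_{k+1}\|_X\le c\|\eps_k\|_X$ and
then~\eqref{lin}.
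\end{proof}

The next proposition is the central step. It shows that the frozen symbols
determine the growth of the linearized iteration from both sides. The upper bound
uses freezing of coefficients, a standard device in parabolic
theory~\cite{Lunardi}, on a time scale tied to the exponential weight.

\begin{proposition}
\label{P:growth}
Let $\mu_n=\sup_{h,k}\|\cM_{k+n-1}\cdots\cM_k\|_{X\to X}$. Then $\mu_n\ge\sigma_n$
for all $n\ge1$. For every $\theta>\rho$ there is $K$ such that
$\mu_n\le K\theta^n$ for all $n$. In particular, $\mu_n^{1/n}\to\rho$.
\end{proposition}

\begin{proof}
Put $b_k(t)=B_k(t)\Lambda^{-1}$ and $(Vw)(t)=\int_0^tw(s)\dd s$. Young's inequality
gives $\tn{Vw}_\gamma\le\gamma^{-1}\tn{w}_\gamma$. The isometry
$e\mapsto\Lambda e'$ of $X$ onto $L^2(0,T;\Rr^N)$ transforms $\cM_k$ into
\[
\cK_k=R_kb_k+R_kb_k'V .
\]

\emph{Upper bound.} Let $\gamma\ge M$. For $i\in\mathbb Z$ define
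$\zeta_i(t)=\cos\frac\pi2(\sqrt\gamma\,t-i)$ if $|\sqrt\gamma\,t-i|\le1$, and
$\zeta_i(t)=0$ otherwise. Then $\sum_i\zeta_i^2=1$ and
$\sum_i(\zeta_i')^2=\pi^2\gamma/4$ almost everywhere. Keep the indices $i$ for
which the support of $\zeta_i$ meets $[0,T]$, and choose a point $t_i$ in each
intersection. The product rule gives $\zeta_iG_k=G_k\zeta_i+G_k\zeta_i'G_k$. Hence
\[
\zeta_i\cK_kw-R_kb_k(t_i)\zeta_iw
=R_k\bigl[\zeta_i(b_k-b_k(t_i))w+\zeta_i'G_kb_kw\bigr]+\zeta_iR_kb_k'Vw .
\]
On the support of $\zeta_i$ we have $\|b_k-b_k(t_i)\|\le c\gamma^{-1/2}$. With
\eqref{maxreg} we obtain
\begin{equation}
\label{freeze}
\Bigl(\sum_i\tn{\zeta_i\cK_kw-R_kb_k(t_i)\zeta_iw}_\gamma^2\Bigr)^{1/2}
\le c\gamma^{-1/2}\tn{w}_\gamma .
\end{equation}
The map $Zw=(\zeta_iw)_i$ is an isometry of the weighted $L^2$ space into an
orthogonal sum of copies of that space. Let $\widehat\cK_k$ be the block diagonal
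operator with blocks $R_kb_k(t_i)$. Then \eqref{freeze} says that
$\|Z\cK_k-\widehat\cK_kZ\|\le c\gamma^{-1/2}$ in the weighted norms. Both $\cK_k$
and $\widehat\cK_k$ have norm at most $c$, so telescoping gives
\[
\|Z\cK_{k+n-1}\cdots\cK_k-\widehat\cK_{k+n-1}\cdots\widehat\cK_kZ\|
\le c_n\gamma^{-1/2}.
\]
The $i$th block of $\widehat\cK_{k+n-1}\cdots\widehat\cK_k$ is a causal convolution
with symbol $S_{k+n-1}(t_i,z)\cdots S_k(t_i,z)$. Its weighted norm is at most the
supremum of the norm of this symbol on $\Re z=\gamma$.

Given $\theta>\rho$, choose $n$ with $\sigma_n<\theta^n$. For a sufficiently large
$\gamma$, independent of $h$ and $k$, every product of $n$ consecutive operators
$\cK_j$ then has weighted norm at most $\theta^n$. We split an arbitrary product
into groups of $n$ factors and use
$\tn{w}_\gamma\le\tn{w}_0\le e^{\gamma T}\tn{w}_\gamma$. This gives
$\mu_j\le K\theta^j$ for all $j$.

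\emph{Lower bound.} Let $\gamma=\Re z\ge\max\{M,T^{-2}\}$,
$t_0\in[\gamma^{-1/2},T]$ and $\psi(t)=e^{z(t-t_0)}$. In this part $L^2$ means the
unweighted space on $(0,t_0)$. We have $\|\psi\|_{L^2}\ge\frac12\gamma^{-1/2}$.
We claim that
\begin{equation}
\label{quasi}
\|\cK_k(\psi\xi)-\psi S_k(t_0,z)\xi\|_{L^2}\le c\gamma^{-3/2}\|\xi\|,
\qquad\xi\in\Cc^N .
\end{equation}
Indeed, $(t_0-t)\psi$ and $V\psi$ have $L^2$ norm at most $\gamma^{-3/2}$. Up to
an admissible error we may therefore replace $\cK_k(\psi\xi)$ by
$R_k(\psi b_k(t_0)\xi)$. With $w=(z+\Ah_k)^{-1}b_k(t_0)\xi$, the latter equals
\[
\psi\Lambda w-e^{-zt_0}\Lambda\exp(-t\Ah_k)w
=\psi S_k(t_0,z)\xi-e^{-zt_0}\bigl(\Lambda w-R_k(\Ah_kw)\bigr).
\]
By (H2) and \eqref{maxreg}, the last term has $L^2$ norm at most
$ce^{-\sqrt\gamma}\|\xi\|$. This proves~\eqref{quasi}.

The operators $\cK_j$ are causal and real. Hence a product of $n$ consecutive ones
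has norm at most $\mu_n$ on the complex space $L^2(0,t_0;\Cc^N)$. Applying
\eqref{quasi} $n$ times and dividing by $\|\psi\|_{L^2}$, we find
\[
\|S_{k+n-1}(t_0,z)\cdots S_k(t_0,z)\|\le\mu_n+c_n\gamma^{-1}.
\]
The symbols are uniformly Lipschitz in $t$, so the bound
$\mu_n+c_n\gamma^{-1/2}$ holds for all $t_0\in[0,T]$. Letting $\gamma\to\infty$
gives $\sigma_n\le\mu_n$.
\end{proof}

We call $\theta\in(0,1)$ a \emph{uniform convergence factor} if there are
$\delta,K>0$ such that, for all $h,k,n$ and every waveform $y_k\in y+X$ from which
the iteration is continued,
\begin{equation}
\label{ucf}
\|\eps_k\|_X\le\delta\quad\Longrightarrow\quad
\|\eps_{k+n}\|_X\le K\theta^n\|\eps_k\|_X .
\end{equation}

\begin{theorem}
\label{T:main}
Let {\rm(H1)--(H3)} hold and let $\rho$ be given by~\eqref{rho}.
\begin{itemize}
\item[\rm(a)] Every $\theta$ with $\rho<\theta<1$ is a uniform convergence factor
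of iteration~\eqref{wr}.
\item[\rm(b)] No $\theta<\rho$ is a uniform convergence factor. Thus a uniform
convergence factor exists if and only if $\rho<1$.
\item[\rm(c)] Let $\rho>1$ and let the rule $\cA_k$ be independent of $k$. Then
there is $\delta_1>0$ such that for every $\delta>0$ one can find $h$, $y_0$ and
$n$ with $\|\eps_0\|_X\le\delta$ and $\|\eps_n\|_X\ge\delta_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $n$. If $\|\eps_k\|_X$ is below a threshold independent of $h$ and $k$, then
$n$ applications of Proposition~\ref{P:lin} give
\begin{equation}
\label{nsteps}
\max_{j\le n}\|\eps_{k+j}\|_X\le c_n\|\eps_k\|_X,\qquad
\|\eps_{k+n}-\cM_{k+n-1}\cdots\cM_k\eps_k\|_X\le c_n\|\eps_k\|_X^2 .
\end{equation}

(a) By Proposition~\ref{P:growth} we can choose $n$ with $\mu_n\le\theta^n/2$.
Take $\delta$ below the threshold and such that $c_n\delta\le\theta^n/2$. Then each
group of $n$ iterations reduces the error at least by the factor $\theta^n$. The
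first estimate in \eqref{nsteps} covers the intermediate iterates.

(b) Suppose \eqref{ucf} holds. Take $\eps_k=se$ with $e\in X$ and let $s\to0$ in
\eqref{nsteps}. This gives $\sigma_n\le\mu_n\le K\theta^n$ for all $n$, so
$\rho\le\theta$.

(c) We adapt the classical proof of instability by linearization, cf.\
\cite[Section~5.1]{Henry}. Write $\cM$ for $\cM_k$. On the $\ell^\infty$ sum over
$h$ of the complexified spaces $X$, the operators $\cM$ define an operator with
spectral radius $\lim\mu_n^{1/n}=\rho$. A point $\lambda$ of its spectrum with
$|\lambda|=\rho$ is an approximate eigenvalue. Hence for every $n$ there are $h$
and a complex unit vector $e$ with $\|\cM^je-\lambda^je\|_X\le1/4$ for $j\le n$.
The real or the imaginary part of $e$, call it $e_0$, satisfies
\[
\|\cM^je_0\|_X\le2\rho^j\quad(j\le n),\qquad\|\cM^ne_0\|_X\ge\rho^n/2 .
\]
Let $\eps_0=s\rho^{-n}e_0$ with $0<s\le\delta_0/3$. Suppose that $j\le n$ and
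$\|\eps_i\|_X\le3s\rho^{i-n}$ for all $i<j$. From \eqref{lin} and
$\mu_i\le c\rho^{3i/2}$ we get
\[
\|\eps_j-\cM^j\eps_0\|_X\le cs^2\sum_{i<j}\rho^{3(j-1-i)/2}\rho^{2(i-n)}
\le c_*s^2\rho^{2(j-n)},
\]
where $c_*$ does not depend on $j$, $n$ or $s$. Fix $s$ with $c_*s\le1/4$. Then
$\|\eps_j\|_X\le3s\rho^{j-n}$, so the induction continues up to $j=n$. We obtain
$\|\eps_n\|_X\ge s/4=:\delta_1$, while $\|\eps_0\|_X\le s\rho^{-n}$ is arbitrarily
small.
\end{proof}

\begin{remark}
\label{R:zero}
If $\rho=0$, convergence is uniformly superlinear: there is one $\delta$ for which
\eqref{ucf} holds with every $\theta\in(0,1)$ and a suitable $K=K(\theta)$. Indeed,
take the $\delta$ of $\theta=1/2$. After a bounded number of iterations the error
enters the ball that belongs to any smaller $\theta$. This case occurs when, in
addition to (H1)--(H3), $\|B_k(t)\|\le L$ uniformly in $h$, which is the linearized
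form of the Lipschitz condition in~\eqref{old}. The product $S_{k+1}S_k$ then
contains the factor $B_{k+1}(z+\Ah_k)^{-1}=O(1/|z|)$, so $\sigma_2=0$.
\end{remark}

\begin{remark}
\label{R:T}
Proposition~\ref{P:lin}, the upper bound in Proposition~\ref{P:growth} and
Theorem~\ref{T:main}(a) use $T$ only through an upper bound. They remain true if
$T$ varies within the family and stays bounded.
\end{remark}

\begin{remark}
The restriction to small initial errors cannot be dropped. For $y'=-y^2$,
$y(0)=1$, $A_k=0$, we have $\rho=0$ for every $T$. Starting from $y_0\equiv1$, the
iterate $y_k$ is a polynomial of degree $2^k-1$. Its leading coefficient $l_k$
satisfies $|l_k|=l_{k-1}^2/(2^k-1)$, so $|l_k|\ge4^{-2^k}$. By Chebyshev's bound
for monic polynomials, $\max_{[0,T]}|y_k|\ge\frac12(T/16)^{2^k-1}$. The iteration
therefore diverges for $T>16$. We return to the choice of $y_0$ in
Section~\ref{s:start}.
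\end{remark}

\subsection{Residuals, inexact solves and global convergence}
\label{s:global}

A global hypothesis on $f_k$ does give global convergence, even if $f_k$ is as
stiff as $A_k$. In this section (H1)--(H3) are not assumed, and \eqref{wr} may be
solved inexactly. For iterates $y_k\in H^1(0,T;\Rr^N)$ with $y_k(0)=v$, we use the
nonlinear and linear residuals of~\cite{Botchev},
\[
r_k=\Phi(y_k)+g-y_k',\qquad
\rlin_{k+1}=-A_ky_{k+1}+f_k(y_k)+g-y_{k+1}' .
\]
The proof applies Bielecki's exponential weights~\cite{Bielecki} to the residual.

\begin{proposition}
\label{P:global}
Let $\|\cdot\|$ be any norm, let $\|\exp(-tA_k)\|\le C$ for $t\ge0$, and let
\begin{equation}
\label{rel}
\|f_k(u)-f_k(w)\|\le q\|A_k(u-w)\|+L\|u-w\|,\qquad u,w\in\Rr^N,
\end{equation}
for all $k$, with $0\le q<1$. If $q>0$, assume also that the norm comes from an
inner product in which all $A_k$ are symmetric positive semidefinite. Suppose
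that, for some $\eta\ge0$,
\[
\|\rlin_{k+1}(t)\|\le\eta L\max_{s\in[0,t]}\|y_{k+1}(s)-y_k(s)\|,
\qquad t\in[0,T].
\]
Then the iteration converges for every $T$, $\eta$ and $y_0$. More precisely, let
$\gamma>\eta CL$ be so large that
$\theta=(q\gamma+(1+\eta)CL)/(\gamma-\eta CL)<1$. Then
\begin{equation}
\label{glob}
\max_{t\in[0,T]}\|\eps_k(t)\|\le
\frac{C\sqrt T\,e^{\gamma T}}{(1-\theta)(1-\eta CL/\gamma)}\,
\theta^k\,\tn{r_0}_0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $d=y_{k+1}-y_k$ and $p=r_k-\rlin_{k+1}$. Then $d(0)=0$ and
\[
d'+A_kd=p,\qquad r_{k+1}=f_k(y_{k+1})-f_k(y_k)+\rlin_{k+1}.
\]
The function $m(t)=\max_{s\le t}\|d(s)\|$ is at most $C\int_0^t\|p(s)\|\dd s$.
Hence $\tn{m}_\gamma\le C\gamma^{-1}\tn{p}_\gamma$ and
$m(T)\le C\sqrt Te^{\gamma T}\tn{p}_\gamma$. If $q>0$, then
$\|A_k(z+A_k)^{-1}\|\le1$ for $\Re z>0$, so $\tn{A_kd}_\gamma\le\tn{p}_\gamma$.
Consequently,
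\[
\Bigl(1-\frac{\eta CL}{\gamma}\Bigr)\tn{p}_\gamma\le\tn{r_k}_\gamma,\qquad
\tn{r_{k+1}}_\gamma\le\Bigl(q+\frac{(1+\eta)CL}{\gamma}\Bigr)\tn{p}_\gamma
\le\theta\,\tn{r_k}_\gamma .
\]
Thus $r_k\to0$ in $L^2$ and the iterates converge uniformly. The limit satisfies
the integrated form of~\eqref{ivp}, whose solution is unique because $\Phi$ is
Lipschitz. Summing the bounds for $m(T)$ gives~\eqref{glob}.
\end{proof}

\begin{remark}
The case $q=0$ covers~\eqref{old}. The choice $\gamma=k/T$ then gives the
superlinear bound $O\bigl((e(1+\eta)CLT/k)^k\bigr)$ for all $T$ and $\eta$. Under
the same stopping criterion, \cite[Proposition~5]{Botchev} gives linear convergence
for small $T$ and $\eta$.

For an example with $q>0$, let $\Phi(w)=-\Lambda\beta(w)$, where $\Lambda$ is
symmetric positive definite and $\beta$ acts componentwise with
$0<\kappa_-\le\beta'\le\kappa_+$. Take $A_k=\frac12(\kappa_-+\kappa_+)\Lambda$, in
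the spirit of the L-scheme~\cite{PRK}. In the norm $\|\Lambda^{-1}\cdot\|_2$,
condition \eqref{rel} holds with $q=(\kappa_+-\kappa_-)/(\kappa_++\kappa_-)$ and
$L=0$, however stiff $\Lambda$ is.
\end{remark}

\section{Parabolic model problems}
\label{s:pde}

\subsection{Discretization and a formula for the factor}
\label{s:fd}

We use a uniform grid of width $h$ on $[0,1]^d$, $d\le3$. Grid functions are
defined at the interior nodes and extended by zero to the boundary, and
$\|w\|^2=h^d\sum_x|w(x)|^2$. A grid function used as a coefficient acts as a
diagonal matrix. Let $D_i^\pm$ be the forward and backward difference quotients,
and let $w_{i\pm}$ be the neighboring values of $w$ in direction $i$. We consider
\begin{equation}
\label{fd}
\Phi(w)=-\kappa(w)\Lambda w+F(w),\qquad
\Lambda=-\sum_{i=1}^d\nu_iD_i^+D_i^- ,
\end{equation}
with constants $\nu_i>0$ and a smooth function $\kappa:\Rr\to(0,\infty)$. The
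lower order part $F(w)$ is a fixed finite sum of terms. Each term is a smooth,
$h$-independent function of $w$ and the $w_{i\pm}$, multiplied by at most two of
the differences $D_i^\pm w$.

We assume that the underlying partial differential equation has a solution $u$
that is smooth on $[0,1]^d\times[0,T]$ and vanishes on the spatial boundary. We
also assume second order consistency: the restriction $U$ of $u$ to the grid
satisfies
\begin{equation}
\label{cons}
U(0)=v,\qquad U'=\Phi(U)+g+\tau,\qquad\|\tau(t)\|+\|\tau'(t)\|\le ch^2 .
\end{equation}
These assumptions are in force throughout Section~\ref{s:pde}. Lower order terms
are estimated in the norm
\[
[w]=\|w\|_\infty+\sum_i\|D_i^+w\|_4 ,
\]
where $\|D_i^+w\|_4^4$ is $h^d$ times the sum of $|D_i^+w|^4$ over all grid edges
in direction $i$.

\begin{proposition}
\label{P:grid}
Every grid function satisfies
\begin{equation}
\label{GN}
[w]\le c\|w\|^{1/8}\|w\|_\Lambda^{7/8}\le c\|w\|_\Lambda,\qquad
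|w(x)-w(\tilde x)|\le c\|w\|_\Lambda|x-\tilde x|^{1/4}.
\end{equation}
There is $h_0>0$ such that {\rm(H1)} holds for the family $h\le h_0$. Moreover,
$\|y(t)-U(t)\|_\Lambda\le ch$ and
\begin{equation}
\label{J}
J(t)=-a(t)\Lambda+P(t),\qquad a(t)=\kappa(y(t)),\qquad\|P(t)w\|\le c[w].
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat real $w$. Let $\hat w_m$ be its coefficients in the
orthonormal eigenbasis $\prod_i\sqrt2\sin(\pi m_ix_i)$, $1\le m_i<1/h$, of
$\Lambda$. The eigenvalues are comparable to $|m|^2$, and
$\nu_i\|D_i^+D_i^-w\|\le\|w\|_\Lambda$. Since $d\le3$, the Cauchy--Schwarz
inequality gives $\sum|m|^{1/4}|\hat w_m|\le c\|w\|_\Lambda$, which proves the
H\"older estimate. Splitting $\sum|\hat w_m|$ at $|m|=r\ge1$ gives
$\|w\|_\infty\le c(r^{3/2}\|w\|+r^{-1/2}\|w\|_\Lambda)$. With
$r^2=\|w\|_\Lambda/(\lambda_{\min}(\Lambda)\|w\|)$ we get
$\|w\|_\infty\le c\|w\|^{1/4}\|w\|_\Lambda^{3/4}$. Summation by parts yields
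\[
\|D_i^+w\|_4^4=-h^d\sum_xw\,D_i^-\bigl((D_i^+w)^3\bigr)
\le3\|w\|_\infty\|D_i^+D_i^-w\|\,\|D_i^+w\|_4^2,
\]
and \eqref{GN} follows. By Young's inequality, for every $s>0$ there is $c(s)$
such that
\begin{equation}
\label{absorb}
[w]\le s\|w\|_\Lambda+c(s)\|w\|.
\end{equation}

Every term in a derivative of $\Phi$ is a product of undifferenced factors with
either one factor of the form $\Lambda w$ or at most two first differences. By
H\"older's inequality and \eqref{GN}, the derivative bounds in (H1) hold on every
set that is bounded in $\|\cdot\|_\Lambda$. In the same way \eqref{J} holds as long
as $\|y(t)\|_\Lambda$ is bounded.

Let $e=y-U$ and $w=e'$, and consider the maximal interval on which
$\|e\|_\Lambda\le1$. Note that $\|U\|_\Lambda+\|U'\|_\Lambda\le c$. On this
interval, with remainders measured in $\|\cdot\|$,
\begin{align*}
w&=\Phi(y)-\Phi(U)-\tau=-a\Lambda e+O([e]+h^2),\\
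w'&=Jw+(\Phi'(y)-\Phi'(U))U'-\tau'=-a\Lambda w+O([w]+\|e\|_\Lambda+h^2).
\end{align*}
The first relation and \eqref{absorb} give
$\|e\|_\Lambda\le c(\|w\|+\|e\|+h^2)$. We take the inner product of the second
with $\Lambda w$ and use \eqref{absorb} again. For $E=(w,\Lambda w)$ this gives
\[
E'\le c\bigl(\|w\|^2+\|e\|^2+h^4\bigr)\le c\Bigl(E+\int_0^tE\dd s+h^4\Bigr).
\]
Since $\|\Lambda\|\le ch^{-2}$ and $w(0)=-\tau(0)$, we have $E(0)\le ch^2$.
Gronwall's lemma gives $E\le ch^2$. Hence $\|e\|_\Lambda\le ch$ and
$\|w\|_\Lambda^2\le\|\Lambda\|E\le c$. For small $h$ the interval is therefore all
of $[0,T]$, and $\|y'\|_\Lambda\le c$.
\end{proof}

From now on $h\le h_0$. We call a sequence of rules \emph{admissible} if it
satisfies (H3) and $\Ah_k=a_k\Lambda+P_k$, where the grid functions $a_k$ and the
matrices $P_k$ satisfy
\begin{equation}
\label{adm}
c^{-1}\le a_k\le c,\qquad|a_k(x)-a_k(\tilde x)|\le c|x-\tilde x|^{1/4},\qquad
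\|P_kw\|\le c[w].
\end{equation}
By Proposition~\ref{P:grid}, the coefficient $a(t)$ obeys the first two bounds as
well, and $a(t)-\kappa(U(t))\to0$ uniformly as $h\to0$.

\begin{theorem}
\label{T:pde}
For problem \eqref{fd}, \eqref{cons} with a smooth solution and admissible rules,
{\rm(H1)--(H3)} hold and
\begin{equation}
\label{pn}
\rho=\lim_{n\to\infty}p_n^{1/n},\qquad
p_n=\limsup_{h\to0}\ \sup_{k,x,t}\ \prod_{j=k}^{k+n-1}
\Bigl|1-\frac{\kappa(u(x,t))}{a_j(x)}\Bigr| .
\end{equation}
\end{theorem}

\begin{proof}
In the definition of $p_n$ we may replace $\kappa(u(x,t))$ by $a(x,t)$, the value
of $a(t)$ at the node $x$. We prove (H2), $\sigma_{n+1}\le cp_n$ and
$\sigma_n\ge p_n$. Below $\Re z>0$, and $o(1)$ denotes a matrix whose norm tends to
zero as $|z|\to\infty$, uniformly in $h$, $t$ and the iteration index.

\emph{Resolvents.} Put $Y_j=(z+a_j\Lambda)^{-1}$, $H_j=\Lambda Y_j$ and
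$L_j=a_j^{1/2}\Lambda a_j^{1/2}$. The matrix $L_j$ is symmetric positive definite,
and $Y_j=a_j^{1/2}(z+L_j)^{-1}a_j^{-1/2}$. Hence $\|Y_j\|\le c/|z|$ and
\begin{equation}
\label{W}
W_j:=a_j^{1/2}H_ja_j^{1/2}=L_j(z+L_j)^{-1},\qquad\|W_j\|\le1 .
\end{equation}
By \eqref{GN}, $[Y_jw]\le c|z|^{-1/8}\|w\|$. Thus $P_iY_j=o(1)$ and $P(t)Y_j=o(1)$.
For large $|z|$ we get $(z+\Ah_j)^{-1}=Y_j(I+P_jY_j)^{-1}$. This proves (H2) and
\begin{equation}
\label{princ}
\Lambda(z+\Ah_j)^{-1}=H_j+o(1),\qquad
B_{j+1}(z+\Ah_j)^{-1}=(a_{j+1}-a)H_j+o(1).
\end{equation}

\emph{Commutators.} We claim that
\begin{equation}
\label{comm}
\phi H_j-H_j\phi=o(1)
\end{equation}
uniformly for grid functions $\phi$ with bounded maximum norm and bounded H\"older
constant of exponent $1/4$. First let $\phi$ be the restriction of a $C^2$
function. The identity
\[
D_i^+D_i^-(\phi w)-\phi D_i^+D_i^-w
=D_i^+\phi\,D_i^+w+D_i^-\phi\,D_i^-w+(D_i^+D_i^-\phi)w
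\]
shows that $\|(\Lambda\phi-\phi\Lambda)w\|\le c\|\phi\|_{C^2}[w]$. As
$H_j=a_j^{-1}(I-zY_j)$, we have
\[
\phi H_j-H_j\phi=-a_j^{-1}zY_j\,a_j(\Lambda\phi-\phi\Lambda)Y_j ,
\]
and this matrix has norm at most $c\|\phi\|_{C^2}|z|^{-1/8}$. A general $\phi$ can
be extended to $\Rr^d$ with the same bound and H\"older constant, and then
mollified at a scale $s\le1$. Its commutator with $H_j$ therefore has norm at most
$c(s^{1/4}+s^{-2}|z|^{-1/8})$. Since $s$ is arbitrary, \eqref{comm} follows.

\emph{Upper bound.} Fix $n$. Using first \eqref{princ} and then \eqref{comm}, we
find
\begin{align*}
S_{k+n}\cdots S_k
&=H_{k+n}(a_{k+n}-a)\cdots H_{k+1}(a_{k+1}-a)\,H_kB_k\Lambda^{-1}+o(1)\\
&=\Bigl(\prod_{j=k+1}^{k+n}\Bigl(1-\frac a{a_j}\Bigr)\Bigr)
W_{k+n}\cdots W_{k+1}\,H_kB_k\Lambda^{-1}+o(1).
\end{align*}
For any $h_1>0$, the grids with $h\ge h_1$ do not contribute to the limit
in~\eqref{rho}, because $\|S_j\|\le ch_1^{-2}/|z|$ on these grids. By \eqref{W} we
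conclude that $\sigma_{n+1}\le cp_n$, with $c$ independent of $n$.

\emph{Lower bound.} Fix $z$ with $\Re z\ge M$, and let $w$ be the unit vector
supported at a single node $x$. Then $|\hat w_m|\le ch^{d/2}$. Hence
$\|\Lambda^{-1}w\|\le ch^{d/2}$ and, by \eqref{GN},
$[\Lambda^{-1}w]\le ch^{d/16}$. It follows that
\begin{align*}
B_j(t)\Lambda^{-1}w&=(a_j(x)-a(x,t))w+O(h^{d/16}),\\
(z+\Ah_j)\Lambda^{-1}w&=a_j(x)w+O(|z|h^{d/16}).
\end{align*}
Multiplying both relations by the bounded matrix $\Lambda(z+\Ah_j)^{-1}$ and
comparing them, we get
\[
S_j(t,z)w=\Bigl(1-\frac{a(x,t)}{a_j(x)}\Bigr)w+O(|z|h^{d/16}),
\]
uniformly in $j$, $x$ and $t$. Apply this $n$ times and let $h\to0$. For each such
$z$ we obtain $\sup_{h,k,t}\|S_{k+n-1}\cdots S_k\|\ge p_n$. Hence
$\sigma_n\ge p_n$.
\end{proof}

\subsection{Burgers and Bratu equations}

The splittings of~\cite{Botchev} are end-point rules, $A_k=A(y_k(T))$. For the
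Burgers equation $u_t=\nu_1u_{xx}-uu_x$ with the skew-symmetric discretization of
convection, $\Phi(w)=-A(w)w$ and
\begin{align*}
A(w)p&=\Lambda p+\frac{(w+w_+)p_+-(w+w_-)p_-}{6h}\\
&=\Lambda p+\tfrac16(w+w_+)(D^+p+D^-p)+\tfrac16p_-(D^+w+D^-w).
\end{align*}
For the Bratu equation $u_t=\sum_i\nu_iu_{x_ix_i}+\lambda e^u+g$, one has
$\Phi(w)=-\Lambda w+\lambda e^w$ and $A(w)p=\Lambda p-\lambda e^wp$. Both schemes
have the form \eqref{fd} with $\kappa\equiv1$, and they satisfy \eqref{cons} for
smooth $u$.

\begin{proposition}
\label{P:BB}
For the Burgers and Bratu equations with a smooth solution on $[0,T]$, the
end-point rules have $\rho=0$. Their local convergence is superlinear, uniformly
in $h$, whatever the value of $T$.
\end{proposition}

\begin{proof}
For $w,\tilde w$ in a set bounded in $\|\cdot\|_\Lambda$, we have
$\|(A(w)-\Lambda)p\|\le c[p]$ and $\|(A(w)-A(\tilde w))p\|\le c[w-\tilde w][p]$. The
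rules are thus admissible with $a_k\equiv1$, and $p_n=0$ in \eqref{pn}. Now apply
Remark~\ref{R:zero}.
\end{proof}

\subsection{Nonlinear heat conduction}

For $u_t=\sum_i\nu_i(\kappa(u)u_{x_i})_{x_i}+g$, the scheme used in~\cite{Botchev}
is $\Phi(w)=-A(w)w$ with
\[
A(w)p=-\sum_i\frac{\nu_i}h\Bigl(
\kappa\bigl(\tfrac{w+w_{i+}}2\bigr)D_i^+p-
\kappa\bigl(\tfrac{w+w_{i-}}2\bigr)D_i^-p\Bigr).
\]
It satisfies \eqref{cons} for smooth $u$. Let
$\kappa_1(s,\tilde s)=\frac12\int_0^1\kappa'(s+r(\tilde s-s)/2)\dd r$. Then
\begin{equation}
\label{Aw}
A(w)p=\kappa(w)\Lambda p-\sum_{i,\pm}\nu_i\,\kappa_1(w,w_{i\pm})\,
D_i^\pm w\,D_i^\pm p ,
\end{equation}
so $\Phi$ has the form~\eqref{fd}.

\begin{proposition}
\label{P:heat}
For nonlinear heat conduction with a smooth solution, the rule $A_k=A(y_k(T))$ has
\[
\rho=\max_{x,t}\Bigl|1-\frac{\kappa(u(x,t))}{\kappa(u(x,T))}\Bigr| .
\]
A uniform convergence factor exists if and only if
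\begin{equation}
\label{two}
\kappa(u(x,t))<2\kappa(u(x,T))\qquad\text{for all }(x,t)\in[0,1]^d\times[0,T].
\end{equation}
If the opposite strict inequality holds at some point, the iteration is unstable
in the sense of Theorem~\ref{T:main}{\rm(c)}.
\end{proposition}

\begin{proof}
By \eqref{Aw} and \eqref{GN},
$\|(A(w)-A(\tilde w))p\|\le c\|w-\tilde w\|_\Lambda\|p\|_\Lambda$ for
$w,\tilde w$ in a set bounded in $\|\cdot\|_\Lambda$. This gives (H3). The same
relations give \eqref{adm} with $a_k=a(T)$. Hence $p_n$ is the $n$th power of the
stated maximum, and Theorems~\ref{T:pde} and~\ref{T:main} apply.
\end{proof}

Condition \eqref{two} is a counterpart of the stability condition of Douglas and
Dupont~\cite{DD} for time stepping, in which the coefficient treated implicitly
has to exceed half of the true one.

\subsection{An optimal sequence of splittings}

The obstruction \eqref{two} comes from the choice of splitting. We return to the
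general problem \eqref{fd} and define
\[
\chi=\max_x\frac{\max_t\kappa(u(x,t))}{\min_t\kappa(u(x,t))},\qquad
\rho_*=\frac{\sqrt\chi-1}{\sqrt\chi+1}<1 .
\]
Only the variation of the conductivity in time enters $\chi$. For a waveform $w$,
let $a^+[w]$ and $a^-[w]$ be the nodewise maximum and minimum of $\kappa(w(t))$
over $t\in[0,T]$. We propose the rule
\begin{equation}
\label{cheb}
A_k=\Bigl(\frac{a^+[y_k]+a^-[y_k]}2+\frac{a^+[y_k]-a^-[y_k]}2\cos k\Bigr)\Lambda .
\end{equation}
This matrix is constant in time, has the sparsity pattern of $\Lambda$, and is
computed from the current iterate alone. The idea of Chebyshev-distributed
parameters is taken from Richardson's method for linear algebraic
systems~\cite{Young,FR}.

\begin{theorem}
\label{T:cheb}
For problem \eqref{fd}, \eqref{cons} with a smooth solution on $[0,T]$, every
admissible sequence of rules has $\rho\ge\rho_*$. The sequence \eqref{cheb} is
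admissible and has $\rho=\rho_*$.
\end{theorem}

\begin{proof}
Fix a node $x$ and let $a^\pm$ be the values of $a^\pm[y]$ at $x$. Put
\[
s=\frac{\sqrt{a^+}-\sqrt{a^-}}{\sqrt{a^+}+\sqrt{a^-}},\qquad\text{so that}\qquad
\frac{a^+-a^-}{a^++a^-}=\frac{2s}{1+s^2}.
\]
We have $s\le s_0$ for a constant $s_0<1$, and $\max_xs\to\rho_*$ as $h\to0$.

As $t$ varies, $a(x,t)$ covers $[a^-,a^+]$. The function
$\xi\mapsto\prod_{j=k}^{k+n-1}(1-\xi/a_j(x))$ is a polynomial of degree $n$ with
value one at zero. By the extremal property of Chebyshev polynomials, its maximum
modulus on $[a^-,a^+]$ is at least $2s^n/(1+s^{2n})\ge s^n$. Thus
$p_n\ge\rho_*^n$ for all admissible rules.

Taking a maximum or a minimum over $t$ preserves the H\"older bound in $x$ and is
Lipschitz in the maximum norm. Hence \eqref{cheb} is admissible, with $P_k=0$.
Write $a(x,t)=\frac12(a^++a^-)+\frac12(a^+-a^-)\cos\varphi$. Then
\[
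\Bigl|1-\frac{a(x,t)}{a_j(x)}\Bigr|
=\frac{2s\,|\cos j-\cos\varphi|}{1+s^2+2s\cos j}
=s\,\frac{|1-e^{\ii(j+\varphi)}|\,|1-e^{\ii(j-\varphi)}|}{|1+se^{\ii j}|^2}.
\]
Since $\pi$ is irrational, Weyl's equidistribution theorem shows that
$n^{-1}\sum_{j=0}^{n-1}\psi(\vartheta+j)$ tends to the mean of $\psi$, uniformly in
$\vartheta$, for every continuous $2\pi$-periodic $\psi$. We apply this twice. The
functions $\log|1+se^{\ii\vartheta}|$, $0\le s\le s_0$, have mean zero and form a
compact set in the maximum norm, so the convergence is also uniform in $s$. The
functions $\max\{\log|1-e^{\ii\vartheta}|,-r\}$ are continuous majorants of
$\log|1-e^{\ii\vartheta}|$, and their means tend to zero as $r\to\infty$.
Consequently, there is a sequence $\alpha_n\to0$, depending only on $s_0$, with
\begin{equation}
\label{prod}
\prod_{j=k}^{k+n-1}\Bigl|1-\frac{a(x,t)}{a_j(x)}\Bigr|\le s^ne^{n\alpha_n}.
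\end{equation}
Therefore $p_n\le\rho_*^ne^{n\alpha_n}$, and Theorem~\ref{T:pde} gives
$\rho\le\rho_*$.
\end{proof}

For example, suppose that $\chi=9$ and that at some point the conductivity falls
to one ninth of its initial value by time $T$. The end-point rule then has
$\rho=8$, whereas \eqref{cheb} has $\rho=1/2$.

\subsection{Choice of the initial waveform}
\label{s:start}

The neighborhood required in \eqref{ucf} can be reached from the usual guess
$y_0\equiv v$ with a number of iterations that does not depend on the grid.

\begin{proposition}
\label{P:start}
Under the assumptions of Section~\ref{s:fd}, the following statements hold with
constants independent of $h$.
\begin{itemize}
\item[\rm(a)] For each of the three end-point rules above there are $T_0,K>0$ with
the following property. On every interval $[0,\widetilde T]$ with
$\widetilde T\le T_0$, the iteration started from $y_0\equiv v$ satisfies
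$\|\eps_n\|_X\le K2^{-n}\|\eps_0\|_X$.
\item[\rm(b)] For rule \eqref{cheb} and $\theta\in(\rho_*,1)$ there are integers
$l,n_0$ and a constant $K$ with the following property. For $j=1,\dots,l$ perform
$n_0$ iterations on $[0,jT/l]$. Start from $v$ if $j=1$, and otherwise from the
previous result, continued by its final value. Then $n$ further iterations on
$[0,T]$ leave an error of at most $K\theta^n$ in $X$.
\end{itemize}
\end{proposition}

\begin{proof}
We label the family by the pairs $(h,\widetilde T)$, where $[0,\widetilde T]$ is
the interval in use. The constants in (H1)--(H3) and \eqref{adm}, and hence the
upper bound in the proof of Theorem~\ref{T:pde}, are uniform in
$\widetilde T\le T$. The supremum in $p_n$ now includes $\widetilde T$. By
Remark~\ref{R:T}, Theorem~\ref{T:main}(a) applies to this family.

(a) Choose $T_1\in(0,T]$ such that
$|1-\kappa(u(x,t))/\kappa(u(x,\widetilde T))|\le1/4$ for all $x$ and
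$t\le\widetilde T\le T_1$. For the family with $\widetilde T\le T_1$ we have
$\rho\le1/4$, so \eqref{ucf} holds with $\theta=1/2$ and some $\delta$. Since
$\|v-y\|_X\le M\widetilde T^{1/2}$, we can take $T_0=\min\{T_1,(\delta/M)^2\}$.

(b) Shortening the interval does not increase the number $s$ in \eqref{prod}.
Hence $\rho\le\rho_*$ for the family with $\widetilde T\le T$, and \eqref{ucf}
holds with $\theta$ and some $\delta,K_1$. Choose $n_0$ and $l$ such that
$K_1\theta^{n_0}\le1/2$ and $M\sqrt{T/l}\le\delta/2$. The $n_0$ iterations of one
stage reduce an error of size at most $\delta$ to at most $\delta/2$. Constant
continuation over an interval of length $T/l$ adds at most $\delta/2$. By
induction every stage starts with an error of at most $\delta$, and \eqref{ucf} on
$[0,T]$ completes the proof.
\end{proof}

\section{Conclusions}
\label{s:concl}

Under the smoothness and resolvent assumptions (H1)--(H3), the number $\rho$ in
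\eqref{rho} is the exact local convergence factor of nonlinear waveform relaxation,
uniformly over a family of stiff systems. No global Lipschitz constant and no
smallness of $T$ are needed. For the parabolic problems of Section~\ref{s:pde},
lower order terms do not affect $\rho$. Freezing the conductivity at the final time
gives grid-independent local geometric convergence exactly under
condition~\eqref{two}. The splittings \eqref{cheb} give it on every interval, with
the best factor among admissible splittings.

These results have limits. The factor is asymptotic, and the constants $\delta$
and $K$ may be unfavorable for large $T$ or small viscosity. It is derived for
exact linear solves, while inexact solves are covered only under the global
condition~\eqref{rel}. Section~\ref{s:pde} requires a smooth solution and
homogeneous Dirichlet data. The particular data used in the experiments
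of~\cite{Botchev} do not meet all these requirements, so the agreement with those
experiments is qualitative. We have not tested rule \eqref{cheb} numerically. Its
performance with a block Krylov inner solver, and an extension of
Theorem~\ref{T:pde} to nonsmooth data, remain to be studied.

\begin{thebibliography}{99}
\small

\bibitem{AG} M.~Arnold, M.~G\"unther, Preconditioned dynamic iteration for coupled
differential-algebraic systems. BIT 41 (2001), 1--25.

\bibitem{Bielecki} A.~Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles
ordinaires. Bull. Acad. Polon. Sci. Cl.~III 4 (1956), 261--264.

\bibitem{Botchev13} M.~A.~Botchev, A block Krylov subspace time-exact solution
method for linear ordinary differential equation systems. Numer. Linear Algebra
Appl. 20 (2013), 557--574.

\bibitem{Botchev} M.~A.~Botchev, On convergence of waveform relaxation for
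nonlinear systems of ordinary differential equations. arXiv:2307.00276, version of
April 2024.

\bibitem{DD} J.~Douglas, T.~Dupont, Alternating-direction Galerkin methods on
rectangles. In: Numerical Solution of Partial Differential Equations II, Academic
Press, 1971, 133--214.

\bibitem{FR} B.~Fischer, L.~Reichel, A stable Richardson iteration method for
complex linear systems. Numer. Math. 54 (1988), 225--242.

\bibitem{GWZ} M.~J.~Gander, S.-L.~Wu, T.~Zhou, Time parallelization for hyperbolic
and parabolic problems. arXiv:2503.13526 (2025).

\bibitem{Henry} D.~Henry, Geometric Theory of Semilinear Parabolic Equations.
Lecture Notes in Math. 840, Springer, 1981.

\bibitem{KBG} G.~L.~Kooij, M.~A.~Botchev, B.~J.~Geurts, A block Krylov subspace
implementation of the time-parallel Paraexp method and its extension for nonlinear
partial differential equations. J. Comput. Appl. Math. 316 (2017), 229--246.

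\bibitem{LRS} E.~Lelarasmee, A.~E.~Ruehli, A.~L.~Sangiovanni-Vincentelli, The
waveform relaxation method for time-domain analysis of large scale integrated
circuits. IEEE Trans. Comput.-Aided Des. 1 (1982), 131--145.

\bibitem{Lu} Z.~Lu et al., Towards a modern theory of time parallelization for
nonlinear ODEs. arXiv:2612.35749 (2026).

\bibitem{Lubich} Ch.~Lubich, Chebyshev acceleration of Picard--Lindel\"of
iteration. BIT 32 (1992), 535--538.

\bibitem{LO} Ch.~Lubich, A.~Ostermann, Multi-grid dynamic iteration for parabolic
equations. BIT 27 (1987), 216--234.

\bibitem{Lunardi} A.~Lunardi, Analytic Semigroups and Optimal Regularity in
Parabolic Problems. Birkh\"auser, 1995.

\bibitem{Miekkala} U.~Miekkala, Dynamic iteration methods applied to linear DAE
systems. J. Comput. Appl. Math. 25 (1989), 133--151.

\bibitem{MN} U.~Miekkala, O.~Nevanlinna, Convergence of dynamic iteration methods
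for initial value problems. SIAM J. Sci. Stat. Comput. 8 (1987), 459--482.

\bibitem{Nevanlinna} O.~Nevanlinna, Linear acceleration of Picard--Lindel\"of
iteration. Numer. Math. 57 (1990), 147--156.

\bibitem{PRK} I.~S.~Pop, F.~Radu, P.~Knabner, Mixed finite elements for the
Richards' equation: linearization procedure. J. Comput. Appl. Math. 168 (2004),
365--373.

\bibitem{WBS} E.~Weyl, A.~Bartel, M.~Schaller, Splitting schemes for ODEs with
goal-oriented error estimation. arXiv:2602.11972 (2026).

\bibitem{Young} D.~Young, On Richardson's method for solving linear systems with
positive definite matrices. J. Math. Phys. 32 (1953), 243--255.

\bibitem{ZV} B.~Zubik-Kowal, S.~Vandewalle, Waveform relaxation for
functional-differential equations. SIAM J. Sci. Comput. 21 (1999), 207--226.

\end{thebibliography}

\end{document}
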